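# Sparse Nonnegative Recovery from Fourier Data with Missing Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative measure on the circle with at most $m$ atoms is recovered from its exact Fourier coefficients at frequencies $1,\dots,m$ by minimizing total mass. The atoms need not be separated, and the coefficient at frequency $0$ is not needed. We ask what it costs to lose some of the other coefficients.

If any $r$ of the $m$ coefficients are lost, every nonnegative measure with at most $\lfloor m/(2r+1)\rfloor$ atoms is still recovered, and this is sharp for all $m$ and $r$. If the lowest $r$ are lost, $1\le r<m$, the exact answer is $\lfloor (m-1)/(r+1)\rfloor$. Thus losing the first coefficient alone halves the guarantee.

Our main result concerns a general set of lost frequencies. If $\|g\|_2^2\le B\|g\|_1^2$ for all trigonometric polynomials $g$ with only those frequencies, then every nonnegative measure with fewer than $cm/B$ atoms is recovered, where $c>0$ is absolute. Estimates from compressed sensing on a grid therefore carry over to nonnegative measures off the grid, with no separation condition. In particular, with probability close to one, $k$ times a power of $\log m$ random frequencies recover all nonnegative $k$-atomic measures simultaneously. If each frequency is kept with a fixed probability $p\in(0,1)$, the largest such $k$ is $m/(\log m)^{1+o(1)}$.

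Typical supports fare better. For a fixed set of lost frequencies, fixed $\rho<1$ and large $m$, asymptotically equidistributed supports with at most $\rho m$ points are recovered.

**Key Words and Phrases:** Neighborly Polytopes. Trigonometric Moment Curve. Positivity Constraints. Toeplitz Matrices. Uncertainty Principles. Compressed Sensing off the Grid.

## 1 Introduction

Consider an unknown nonnegative measure $\mu_0$ on the circle $\mathbf T=\mathbf R/2\pi\mathbf Z$, with Fourier coefficients $\hat\mu_0(n)=\int e^{-in\theta}d\mu_0(\theta)$. We observe these without error for $n$ in a finite set $\Lambda$ of positive integers, and solve

$$(LP_\Lambda)\qquad \min \mu(\mathbf T)\ \text{ subject to }\ \hat\mu(n)=\hat\mu_0(n),\ n\in\Lambda,\qquad \mu\ge0 .$$

Say that $\mu_0$ is *recovered* if it is the unique solution. The *neighborliness* $\nu(\Lambda)$ is the largest $k$ such that every nonnegative measure supported on at most $k$ points is recovered.

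The name comes from polytope theory. If we restrict $\mu$ to finitely many nodes, $(LP_\Lambda)$ becomes an ordinary linear program whose columns lie on the curve $(\cos n\theta,\sin n\theta)_{n\in\Lambda}$. Donoho and Tanner [13] showed that such a program recovers all nonnegative $k$-sparse vectors exactly when the columns are vertices of their convex hull with the origin and this hull is *outwardly $k$-neighborly*. Our lower bounds on $\nu(\Lambda)$ hold for every choice of nodes, and our upper bounds are witnessed by equally spaced nodes.

Corollary 1.2 of [13] says, for any set of nodes, that the frequencies $1,\dots,m$ recover $m$ atoms. This is a form of Carathéodory's uniqueness theorem [5]; see also [10, 15]. A feature of the formulation in [13] is that frequency $0$ has been discarded at no cost. Which other frequencies can be discarded, and at what price?

Throughout, $\Lambda\subset\{1,\dots,m\}$, and $M=\{1,\dots,m\}\setminus\Lambda$ is the set of missing frequencies. Section 2 determines the worst case.

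**Theorem 1** *For all $0\le r\le m$,*

$$\min_{\#M=r}\ \nu(\Lambda)=\left\lfloor\frac{m}{2r+1}\right\rfloor .$$

The case $r=0$ is the classical one. For $r\ge1$ the closest relative is the uncertainty principle of Donoho and Stark [12], which gives a threshold near $m/2r$ for signals on the grid of $2m+1$ equally spaced points. In Theorem 1 the atoms may lie anywhere and may be arbitrarily close together.

### 1.1 Missing Low Frequencies

Instruments often miss the lowest frequencies, as with the short baselines of an interferometer. This case also has an exact answer.

**Theorem 2** *For all $1\le r<m$,*

$$\nu(\{r+1,\dots,m\})=\left\lfloor\frac{m-1}{r+1}\right\rfloor .$$

So the number of atoms that a band can be trusted to recover is governed by the ratio of its endpoints. Table 1 compares three patterns of loss.

| | $r=1$ | $r=2$ | $r=5$ | $r=10$ | $r=20$ |
|---|---|---|---|---|---|
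| highest $r$ lost | 99 | 98 | 95 | 90 | 80 |
| lowest $r$ lost | 49 | 33 | 16 | 9 | 4 |
| worst $r$ lost | 33 | 20 | 9 | 4 | 2 |

Table 1: Neighborliness when $r$ of $m=100$ frequencies are lost.

Donoho and Logan [11] studied recovery with a missing low band under density conditions on the support. Convex hulls of trigonometric curves with gaps have been studied for two frequencies by Smilansky [19], for odd frequencies by Barvinok and Novik [3], and as projections of sets of Toeplitz matrices by Sanyal, Sottile and Sturmfels [18].

### 1.2 General and Random Frequencies

The sets $M$ that attain Theorems 1 and 2 come from arithmetic progressions. Unstructured sets should do much less harm. For nonempty $M$, put

$$B(M)=\sup\ \|g\|_2^2/\|g\|_1^2 ,$$

the supremum being over nonzero trigonometric polynomials with spectrum in $\pm M=M\cup(-M)$. Norms of functions refer to $d\theta/2\pi$. This constant is a familiar object in harmonic analysis, and its definition involves neither atoms nor positivity. Our main result, proved in Section 3, is that it controls neighborliness.

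**Theorem 3** *For every nonempty $M\subset\{1,\dots,m\}$,*

$$\nu(\Lambda)+1\ \ge\ 2^{-17}\,\frac{m}{B(M)} .$$

Since $B(M)\le 2\#M$, Theorem 1 shows that this order cannot be improved in general. A first consequence is that the standard nullspace estimate of compressed sensing, on a single grid, implies recovery on the whole circle.

**Corollary 1.1** *Let $M$ be nonempty. Suppose every $z\in\mathbf C^{2m+1}$ whose discrete Fourier transform vanishes on $\{0\}\cup\pm\Lambda$ obeys $\|z\|_{\ell^2}\le\|z\|_{\ell^1}/\sqrt s$. Then $\nu(\Lambda)+1\ge2^{-23}s$.*

For random sets we combine Theorem 3 with an inequality of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [16].

**Corollary 1.2** *Let $m\ge3$, and let $\Lambda$ contain each of $1,\dots,m$ independently with probability $p\in(0,1)$.*

*[a] Let $0<\eta<1$ and $K=e^4\log m/(\eta^2p)$. With probability at least $1-\eta$,*

$$\nu(\Lambda)+1\ge \frac{c\,m}{K\log^5K},$$

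*where $c>0$ is absolute. In particular, $\nu(\Lambda)\ge k$ with this probability whenever $pm\ge C_\eta\,k\log^6m$.*

*[b] For fixed $p$, with probability tending to one as $m\to\infty$,*

$$\frac{m}{\log m\,(\log\log m)^6}\ \le\ \nu(\Lambda)\ \le\ 3\log\Big(\frac1{1-p}\Big)\frac{m}{\log m}.$$

On a grid, recovery from a nearly linear number of random frequencies is well known [4, 17]. Off the grid, Tang, Bhaskar, Shah and Recht [21] recover a fixed measure with separated atoms and random phases. Chen and Chi [8] use Hankel matrix completion under an incoherence condition on the support, and Xu et al. [22] show that this decoder can succeed for certain arbitrarily close atoms. Chen, Kane, Price and Song [7] need no separation, but approximate the signal by a different, randomized algorithm.

Those works allow complex amplitudes. For nonnegative ones, Corollary 1.2 removes every condition on the support and covers all measures with one draw of $\Lambda$. We know of no earlier guarantee of this kind for $(LP_\Lambda)$ with a nearly linear number of random frequencies. Part [b] also shows that a logarithmic loss is unavoidable, in contrast with the proportional neighborliness of Gaussian matrices [13].

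### 1.3 Weak Neighborliness

As in [13], we can ask for recovery of typical supports in place of all supports. The multiplicative loss in Theorem 2 then disappears.

**Theorem 4** *Fix a finite set $M$ of positive integers and $0<\rho<1$. Let $S_m\subset\mathbf T$ have at most $\rho m$ points, and suppose that the uniform distribution on $S_m$ converges weakly to $d\theta/2\pi$. For all large $m$, every nonnegative measure supported in $S_m$ is recovered from the frequencies $\{1,\dots,m\}\setminus M$.*

This applies almost surely to the first $\lfloor\rho m\rfloor$ terms of a sequence of independent uniform points.

### 1.4 Contents

Section 2 relates recovery to the negative eigenvalues of Toeplitz matrices and proves Theorems 1 and 2. Section 3 proves Theorem 3, and Section 4 derives the corollaries. Section 5 proves Theorem 4. Section 6 compares Fourier with Laplace data and notes what remains open. The Appendix contains a probabilistic estimate.

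## 2 Exact Thresholds

### 2.1 Preliminaries

A *null measure* for $\Lambda$ is a nonzero finite real measure $\sigma$ such that $\hat\sigma$ vanishes on $\{0\}\cup\Lambda$ and the negative part $\sigma^-$ has finite support. Let $\kappa(\sigma)\ge1$ be the size of that support. We write $c_n=\hat\sigma(n)$. Since $c_{-n}=\bar c_n$, the only nonzero $c_n$ with $|n|\le m$ have $n\in\pm M$.

**Lemma 2.1** *A nonnegative measure $\mu_0$ with finite support $S$ fails to be recovered if and only if some null measure has its negative part supported in $S$. Hence $\nu(\Lambda)+1=\min_\sigma\kappa(\sigma)$.*

**Proof.** Given such a $\sigma$, the measure $\mu_0+\epsilon\sigma$ is feasible for small $\epsilon>0$ and has the same mass as $\mu_0$. Conversely, suppose $\mu\ne\mu_0$ is feasible and $t=\mu_0(\mathbf T)-\mu(\mathbf T)\ge0$. Put $\sigma=\mu-\mu_0+t\,d\theta/2\pi$. Then $\hat\sigma$ vanishes on $\{0\}\cup\Lambda$, and $\sigma^-\le\mu_0$. If $\sigma$ were zero, then $t=0$ because $\mu_0$ is atomic, and so $\mu=\mu_0$. □

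### 2.2 Basic Insights

The following two facts are classical in substance. They are all that the lower bounds in Theorems 1 and 3 use about the negative part.

**Lemma 2.2 (Inertia and First Frequency).** *Let $\sigma$ be a null measure and $\kappa=\kappa(\sigma)$.*

*[a] For each finite $I\subset\mathbf Z$, the Hermitian matrix $(c_{j-l})_{j,l\in I}$ has at most $\kappa$ negative eigenvalues.*

*[b] There is a least positive integer $n_1$ with $c_{n_1}\ne0$, and $n_1\le\kappa$.*

**Proof.** Let $S$ be the support of $\sigma^-$. The quadratic form of the matrix is $v\mapsto\int|\sum_l v_le^{il\theta}|^2d\sigma$. It is nonnegative on those $v$ whose polynomial vanishes on $S$, a subspace of codimension at most $\kappa$. This gives [a].

If $c_n=0$ for all $|n|\le\kappa$, then $\int\prod_{t\in S}|e^{i\theta}-e^{it}|^2d\sigma(\theta)=0$. So $\sigma$ is supported on $S$, where it is negative. This contradicts $c_0=0$, and gives [b]. □

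### 2.3 Theorem 1, Lower Bound

Let $\#M=r$ and let $\sigma$ be a null measure. By Lemma 2.1 it suffices to show

$$\kappa\ge\frac{m+1}{2r+1}.\tag{2.1}$$

If $r=0$ then $n_1\ge m+1$, and Lemma 2.2[b] gives (2.1). It also gives (2.1) if $r\ge1$ and $n_1>(m+1)/2$. So assume $n_1\le(m+1)/2$.

Call $j,l\in\{0,\dots,m\}$ *adjacent* if $c_{j-l}\ne0$. Each index has at most $r$ neighbors on its right. Give each index $u$ a *partner* $v$, namely $v=u-n_1$ if $u\ge n_1$, and $v=u+n_1\le m$ otherwise. The partner is adjacent to $u$. In both cases all neighbors of $v$ on its left are at most $u$. Hence $v$ has at most $r$ neighbors greater than $u$.

Now select indices greedily. At step $t$, let $u_t$ be the least index not yet deleted, and let $v_t$ be its partner. Delete $u_t$, together with every larger index adjacent to $u_t$ or to $v_t$. A step deletes at most $2r+1$ indices, so the process lasts $s\ge(m+1)/(2r+1)$ steps.

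No two $u_t$ are adjacent, so no $v_t$ is among them. The matrix $X=(c_{u_{t'}-v_t})_{t',t}$ vanishes for $t'>t$ and has nonzero diagonal. It is therefore invertible, and in particular the $v_t$ are distinct. The matrix of Lemma 2.2[a] on the $2s$ indices $u_t,v_t$ has the form

$$\begin{pmatrix}0&X\\X^*&Y\end{pmatrix}.$$

It is nonsingular, and its quadratic form vanishes on a subspace of dimension $s$. So it has at most $s$ positive eigenvalues, and at least $s$ negative ones. Thus $\kappa\ge s$. □

The last step is a variant of Cvetković's inertia bound for independent sets in graphs [9].

### 2.4 Theorem 1, Sharpness

Let $h=\lfloor m/(2r+1)\rfloor+1$ and $\sigma=\sum_{l=0}^{2h-1}(-1)^l\delta_{\pi l/h}$. This measure has $h$ negative atoms, and its spectrum consists of the odd multiples of $h$. Since $(2r+1)h>m$, at most $r$ of these lie in $\{1,\dots,m\}$. If $M$ is any $r$-set containing them, $\sigma$ is a null measure, and so $\nu(\Lambda)\le h-1$. □

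### 2.5 Theorem 2, Lower Bound

Put $a=r+1\ge2$ and $k=\lfloor(m-1)/a\rfloor$, so that $ak+1\le m$. Suppose that $\sigma$ is a null measure with $\kappa\le k$.

Let $O_1,\dots,O_h$ be the cosets of $(2\pi/a)\mathbf Z$ in $\mathbf T$ that contain negative atoms, so $1\le h\le k$. On $O_l$ the function $e^{-ia\theta}$ has a constant value $\zeta_l$, and these values are distinct. The nonnegative polynomial $\prod_l|e^{-ia\theta}-\zeta_l|^2$ has spectrum in $\{0\}\cup\pm\Lambda$, so its integral against $\sigma$ is zero. Therefore $\sigma$ is supported on $\bigcup_l O_l$.

Let $\alpha_l=\sigma(O_l)$ and $\beta_l=\int_{O_l}e^{-i\theta}d\sigma$. For $j=1,\dots,h$,

$$\sum_l\alpha_l\zeta_l^j=c_{aj}=0,\qquad\sum_l\beta_l\zeta_l^j=c_{aj+1}=0 .$$

These are nonsingular Vandermonde systems, so all $\alpha_l$ and $\beta_l$ vanish. It follows that $\int_{O_l}(1-\cos(\theta-t))\,d\sigma(\theta)=0$ for every $t$. If $t$ were the only negative atom in $O_l$, this would leave $O_l$ with no positive atom, contradicting $\alpha_l=0$. So each coset holds at least two negative atoms, and $2h\le k$.

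Now $\sigma$ has at most $ah$ atoms, while $\hat\sigma$ vanishes at $m-a+1>a(k-1)\ge ah$ consecutive integers. Another Vandermonde system gives $\sigma=0$, a contradiction. Hence $\nu(\Lambda)\ge k$. □

### 2.6 Theorem 2, Sharpness

Keep $a$ and $k$ as above, and note that $m\le a(k+1)$. We use

$$q(\theta)=\frac{1+\cos a\theta}{\cos(\pi/a)-\cos\theta},$$

which is known as an extremal function for the size of the set where a mean-zero polynomial has one sign; see Babenko [1].

The numerator has double zeros at the odd multiples of $\pi/a$, and the denominator has simple zeros at $\pm\pi/a$. So $q$ is a trigonometric polynomial of degree $a-1$, negative exactly for $|\theta|<\pi/a$. It vanishes at $a$ equally spaced points, and so has mean zero.

Let $Q=a(k+2)$, $\theta_l=-\pi/a+2\pi l/Q$, and $\sigma=\sum_{l=0}^{Q-1}q(\theta_l)\delta_{\theta_l}$. The negative atoms are those with $1\le l\le k+1$. Also $\hat\sigma(n)=0$ unless $n$ is congruent modulo $Q$ to one of $\pm1,\dots,\pm(a-1)$. In particular $\hat\sigma$ vanishes at $0$ and on $\{a,\dots,a(k+1)\}\supset\Lambda$. Hence $\nu(\Lambda)\le k$. □

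## 3 Neighborliness from Norm Comparison

A traceless Hermitian matrix with few negative eigenvalues has a large Frobenius norm $\|\cdot\|_F$ relative to its nuclear norm $\|\cdot\|_*$, the sum of its singular values. For Toeplitz matrices with entries supported on the diagonals $\pm M$, the constant $B(M)$ gives bounds in the opposite direction, but only away from the corners.

This restriction matters. When atoms cluster, $|c_n|$ can grow like a high power of $n$, and the corners dominate the matrix. We therefore damp the matrix by a log-concave weight adapted to $\sigma$, and apply $B(M)$ on windows where the weight is nearly exponential. Choosing a diagonal scaling by an extremal principle, so as to spread mass evenly, is an idea familiar from Forster [14]. Here we constrain the scaling to be log-concave, so that the Toeplitz structure survives locally.

Fix a null measure $\sigma$ and write $\kappa=\kappa(\sigma)$ and $B=B(M)\ge1$. We must show $\kappa\ge2^{-17}m/B$. Let $N=\lfloor m/2\rfloor$ and $I=\{-N,\dots,N\}$. If $\kappa>N/4$ then $\kappa\ge m/8$ and we are done. So assume $\kappa\le N/4$.

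### 3.1 Choosing the Weight

Let $\Phi$ be the set of even convex sequences $\phi$ on $I$ with sum zero. For $\phi\in\Phi$ put

$$H_\phi=\big(e^{-\phi(j)}c_{j-l}\,e^{-\phi(l)}\big)_{j,l\in I}.$$

**Lemma 3.1** *The norm $\|H_\phi\|_*$ attains a positive minimum on $\Phi$.*

**Proof.** The sequence $\psi=\phi-\phi(0)$ is nonnegative and nondecreasing in $|j|$, with mean $\bar\psi=-\phi(0)$. By Lemma 2.2[b], $n_1\le N/4$, so at least three quarters of the indices have $|j|\ge n_1$. Hence $\psi(n_1)\le\frac43\bar\psi$, and

$$\|H_\phi\|_*\ge|c_{n_1}|e^{-\phi(n_1)-\phi(0)}=|c_{n_1}|e^{2\bar\psi-\psi(n_1)}\ge|c_{n_1}|e^{2\bar\psi/3}.$$

A bound on $\bar\psi$ bounds $\phi$. So the sublevel sets of this positive continuous function are compact. □

Fix a minimizer $\phi$, write $H=H_\phi$, and rescale $\sigma$ so that $\|H\|_*=2N+1$. The matrix $H$ has trace zero, so its negative eigenvalues sum to $-(2N+1)/2$. By Lemma 2.2[a] and Sylvester's law of inertia there are at most $\kappa$ of them. Cauchy–Schwarz gives

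$$\|H\|_F^2\ge\frac{(2N+1)^2}{4\kappa}.\tag{3.1}$$

Call $z\in I$ a *knot* if $|z|=N$ or $\phi(z-1)+\phi(z+1)>2\phi(z)$. Minimality prevents $H$ from concentrating near a knot.

**Lemma 3.2** *Let $J\subset I$ be an interval of $w$ integers containing a knot. The matrix*

$$A_J=\big(e^{-\phi(j)-\phi(l)}c_{j+l}\big)_{j,l\in J}$$

*satisfies $\|A_J\|_*\le4w$.*

**Proof.** Split $H=H^+-H^-$ into positive and negative parts, and let $d_j$ be the diagonal entries of $|H|=H^++H^-$. They sum to $2N+1$. For a positive diagonal matrix $E$, the triangle inequality gives

$$\|EHE\|_*\le\operatorname{tr}(EH^+E)+\operatorname{tr}(EH^-E)=\sum_jE_{jj}^2d_j .$$

Let $z\in J$ be a knot, and put

$$\tau(j)=\Big(1-\frac{|j|}{2w}\Big)_+,\qquad\psi(j)=\tau(j-z)+\tau(j+z).$$

The sequence $\psi$ is even, and its second differences can be negative only at the knots $\pm z$. So, with $\bar\psi$ its mean on $I$, we have $\phi+t(\psi-\bar\psi)\in\Phi$ for small $t\ge0$. By minimality,

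$$2N+1\le e^{2t\bar\psi}\sum_jd_je^{-2t\psi(j)},$$

with equality at $t=0$. Differentiating there gives

$$\sum_{j\in I}d_j\psi(j)\le\sum_{j\in I}\psi(j)\le4w .$$

Write $d(J)=\sum_{j\in J}d_j$. Since $\tau(j-z)\ge1/2$ on $J$ and $\tau(j+z)\ge1/2$ on $-J$, we get $d(J)+d(-J)\le8w$.

Up to the order of its columns, $A_J$ is the block of $H$ with rows $J$ and columns $-J$. Factor $H=|H|^{1/2}U|H|^{1/2}$ with $\|U\|\le1$, and use $\|XY\|_*\le\|X\|_F\|Y\|_F$. This gives $\|A_J\|_*\le\sqrt{d(J)\,d(-J)}\le4w$. □

### 3.2 Windows

Extend $\phi$ to $[-N,N]$ by linear interpolation. For an integer $|n|\le2N$, and for $j$ such that $j$ and $n-j$ both lie in $I$, define

$$b_n=|c_n|e^{-2\phi(n/2)},\qquad\Delta_n(j)=\phi(j)+\phi(n-j)-2\phi(n/2).$$

Summing along diagonals,

$$\|H\|_F^2=\sum_nb_n^2\sum_je^{-2\Delta_n(j)}.\tag{3.2}$$

The function $\Delta_n$ is convex, symmetric about $n/2$, and zero at the integer or integers nearest $n/2$. So the *window*

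$$J_n=\{j:\Delta_n(j)\le1\}$$

is a nonempty interval of integers centered at $n/2$. Let $w_n=\#J_n$.

Choose an affine function $\ell_n\le\phi$ with equality at $n/2$, and put $u_n=\phi-\ell_n\ge0$. Then $\Delta_n(j)=u_n(j)+u_n(n-j)$, so $0\le u_n\le1$ on $J_n$.

**Lemma 3.3** *For each $|n|\le2N$:*

*[a] $J_n$ contains a knot.*

*[b] $\sum_je^{-2\Delta_n(j)}\le2w_n$.*

*[c] At least $w_n/2$ integers $|n'|\le2N$ satisfy $|n-n'|\le w_{n'}/2$.*

**Proof.** Write $w=w_n$ and $J_n=\{\alpha,\dots,\beta\}$, so $\alpha+\beta=n$.

[a] Otherwise $[\alpha-1,\beta+1]\subset[-N,N]$, and $\phi$ is affine on this interval. Then $\Delta_n(\beta+1)=0$, contradicting $\beta+1\notin J_n$.

[b] An index outside $J_n$ lies at distance $(w+1)/2+s$ from $n/2$, for an integer $s\ge0$. By convexity $\Delta_n\ge1+2s/(w+1)$ there. So the sum is at most

$$w+2e^{-2}\sum_{s\ge0}e^{-4s/(w+1)}\le w+2e^{-2}\Big(1+\frac{w+1}4\Big)\le2w .$$

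[c] Let $s$ be an integer with $0\le s\le w/3$, and let $n'=n+s=(\alpha+s)+\beta$. Then $s\le(w-1)/2$, so $\alpha+s\le n/2$, and $|n'|\le2N$. Since $u_n$ is nonincreasing to the left of $n/2$,

$$\Delta_{n'}(\beta)=u_n(\beta)+u_n(\alpha+s)-2u_n(n'/2)\le u_n(\beta)+u_n(\alpha)\le1 .$$

Hence $J_{n'}\supset\{\alpha+s,\dots,\beta\}$, and $w_{n'}\ge w-s\ge2s$. The case $n'=n-s$ is symmetric. This gives $2\lfloor w/3\rfloor+1\ge w/2$ values of $n'$. □

The constant $B$ enters only through the next estimate.

**Lemma 3.4** *For each $|n|\le2N$,*

$$\sum_{n':\,|n'-n|\le w_n/2}b_{n'}^2\ \le\ 64e^4B .$$

**Proof.** Write $J=J_n$, $w=w_n$ and $\ell=\ell_n$. The matrix

$$\tilde A=\big(e^{-\ell(j)-\ell(l)}c_{j+l}\big)_{j,l\in J}$$

is $A_J$ multiplied on each side by a diagonal matrix with entries in $[1,e]$. Lemmas 3.2 and 3.3[a] give $\|\tilde A\|_*\le4e^2w$. Put

$$g(\theta)=\sum_{j,l\in J}\tilde A_{jl}\,e^{i(j+l)\theta}.$$

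For a rank-one matrix $xy^T$, this sum is a product of two polynomials, and has $L^1$ norm at most $\|x\|_{\ell^2}\|y\|_{\ell^2}$. The singular value decomposition therefore gives $\|g\|_1\le\|\tilde A\|_*\le4e^2w$.

Because $\ell$ is affine, $\tilde A_{jl}$ depends only on $j+l$. Thus

$$\hat g(n')=(w-|n'-n|)_+\,e^{-2\ell(n'/2)}c_{n'} .$$

All these frequencies have $|n'|\le2N\le m$, so $g$ has spectrum in $\pm M$. For $|n'-n|\le w/2$ we have $|\hat g(n')|\ge wb_{n'}/2$, because $\ell\le\phi$. Hence

$$\frac{w^2}4\sum_{|n'-n|\le w/2}b_{n'}^2\le\|g\|_2^2\le B\|g\|_1^2\le16e^4Bw^2 .\qquad\square$$

### 3.3 Proof of Theorem 3

Apply in turn (3.2) with Lemma 3.3[b], Lemma 3.3[c], and Lemma 3.4:

$$\|H\|_F^2\le2\sum_nw_nb_n^2\le4\sum_{n'}\ \sum_{n:\,|n-n'|\le w_{n'}/2}b_n^2\le256e^4B\,(4N+1).$$

Compare this with (3.1). Since $4N+1\le2(2N+1)$, $2N+1\ge m$ and $e^4<64$,

$$\kappa\ge\frac{2N+1}{2048\,e^4B}\ge2^{-17}\frac mB .$$

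Lemma 2.1 completes the proof. □

## 4 Corollaries

To obtain Corollary 1.1, let $g$ have spectrum in $\pm M$, and let $z$ list its values at $Q=2m+1$ equally spaced points. The hypothesis applies to $z$, and $\|z\|_{\ell^2}^2=Q\|g\|_2^2$. Compare each $|z_j|$ with the average of $|g|$ on the adjoining arc of length $2\pi/Q$. Bernstein's inequality $\|g'\|_1\le m\|g\|_1$ then gives

$$\|z\|_{\ell^1}\le Q\|g\|_1+2\pi\|g'\|_1\le(1+\pi)Q\|g\|_1 .$$

Hence $B(M)\le(1+\pi)^2Q/s\le64m/s$, and Theorem 3 applies. □

For Corollary 1.2 we need an estimate of $B(M)$ for random $M$. The following is essentially the theorem of [16], which extends work of Bourgain and Talagrand [20]. Our spectrum is symmetric and we need a bound on the probability, so the Appendix gives the derivation.

**Lemma 4.1** *In the setting of Corollary 1.2[a], with probability at least $1-\eta$, either $M$ is empty or $B(M)\le CK\log^5K$, where $C$ is absolute.*

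The first assertion of [a] follows from Theorem 3, or from Theorem 1 if $M$ is empty. For the second, note that $pm\ge1$ implies $\log K\le C'_\eta\log m$. The lower bound in [b] follows on taking $\eta=(\log\log m)^{-1/4}$.

For the upper bound we use arithmetic progressions, the usual obstruction in random Fourier sampling [4, 20]. Let $x=m\log(1/(1-p))/\log m$. For a prime $h\in(x,2x]$, let $E_h$ be the event that all odd multiples of $h$ up to $m$ are missing. There are at most $m/(2x)+1$ such multiples, so

$$\Pr(E_h)\ge(1-p)\,m^{-1/2}.$$

For large $m$ we have $x^2>m$. Distinct primes then involve disjoint sets of frequencies, and the events are independent. There are at least $c_p\,m/\log^2m$ such primes, so some $E_h$ occurs with probability tending to one. In that case the alternating measure on $2h$ points from Section 2.4 is a null measure, and $\nu(\Lambda)<h\le2x$. □

## 5 Weak Neighborliness

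Suppose Theorem 4 fails for infinitely many $m$. For these $m$, Lemma 2.1 gives null measures $\sigma_m$ with negative part supported in $S_m$. Put

$$q_m(\theta)=\sum_{n\in\pm M}\hat\sigma_m(n)e^{in\theta}.$$

This polynomial is real and has mean zero, and it is nonzero by Lemma 2.2[b]. Normalize it so that $\|q_m\|_\infty=1$. For $m\ge\max M$, any polynomial $P$ in $e^{i\theta}$ of degree at most $m$ that vanishes on $S_m$ satisfies

$$\int|P|^2q_m\,\frac{d\theta}{2\pi}=\int|P|^2d\sigma_m\ge0.\tag{5.1}$$

The $q_m$ lie in a fixed finite-dimensional space, so a subsequence converges uniformly to a nonzero polynomial of mean zero. Along this subsequence, eventually $q_m\le-\gamma<0$ on a fixed arc $J$, with center $\theta_0$ say. We contradict (5.1) by concentrating $P$ on $J$. Let

$$Q_m(\theta)=\prod_{t\in S_m}(e^{i\theta}-e^{it}),\qquad P_m(\theta)=Q_m(\theta)\Big(\frac{e^{i\theta}+e^{i\theta_0}}2\Big)^{m-\#S_m}.$$

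For $L>0$ the function $\max(\log|e^{i\theta}-e^{it}|,-L)$ is continuous on $\mathbf T^2$. Its average over $t\in S_m$ therefore converges, uniformly in $\theta$, to its average over the circle. That average tends to $0$ as $L\to\infty$. Hence $\log|Q_m|\le o(m)$ uniformly. Since $\int\log|Q_m|\,d\theta=0$, the mean of $\log|Q_m|$ on any fixed arc is at least $-o(m)$.

Choose $\beta>0$ with $|\cos((\theta-\theta_0)/2)|^{1-\rho}\le e^{-\beta}$ outside $J$. Choose a subarc $J'\subset J$ on which $|\cos((\theta-\theta_0)/2)|\ge e^{-\beta/2}$. Outside $J$ we have $|P_m|^2\le e^{-2\beta m+o(m)}$. By Jensen's inequality, $\int_{J'}|P_m|^2d\theta\ge e^{-\beta m-o(m)}$. So the left side of (5.1) is eventually negative, a contradiction. □

## 6 Discussion

### 6.1 Fourier and Laplace Data

Incomplete Fourier and Laplace transforms appear in [13] as parallel examples. They behave differently once data are lost. By Descartes' rule of signs, $1,t^{n_1},\dots,t^{n_d}$ is a Chebyshev system on $[0,\infty)$ for any distinct positive exponents. The argument of [13, Section 3] then shows that any $d$ Laplace values recover $\lfloor d/2\rfloor$ atoms. Losing $r$ Laplace values thus subtracts about $r/2$ from the guarantee, while losing $r$ Fourier coefficients can divide it by $2r+1$.

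### 6.2 Noise

Our results concern exact data. On a fixed finite set of nodes, outward neighborliness gives an error bound linear in the noise [13, Theorem 5]. The constant in such a bound must deteriorate as nodes merge, and we have not estimated it.

### 6.3 The Remaining Gap

We have not optimized the constant in Theorem 3. Corollary 1.2[b] leaves a gap of a power of $\log\log m$. Since Theorem 3 loses no logarithm, any better bound on $B(M)$ for random $M$ narrows this gap at once.

## Appendix

We prove Lemma 4.1, following the method of [16]. The ingredient we quote is this inequality from [16]; see also [6, Chapter 5].

**Theorem A.1** *Let a real Banach space satisfy, for all $x$ and $y$,*

$$\Big\|\frac{x+y}2\Big\|^2+\lambda^{-2}\Big\|\frac{x-y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2 .\tag{A.1}$$

*Let $\xi_1,\dots,\xi_m$, $m\ge3$, be linear functionals of norm at most one, and let $\epsilon_n$ be independent random signs. Then, for an absolute constant $C_0\ge1$,*

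$$\mathbf E\sup_{\|x\|\le1}\Big|\sum_n\epsilon_n\xi_n(x)^2\Big|\le C_0\lambda^5\sqrt{\log m}\ \sup_{\|x\|\le1}\Big(\sum_n\xi_n(x)^2\Big)^{1/2}.$$

Set

$$L=\log K\ge4,\qquad q=1+1/L,\qquad D=4C_0L^{5/2}\sqrt{\log m},\qquad R=\frac{64D^2}{\eta^2p}.$$

Then $1\le R\le C_1KL^5$ with $C_1$ absolute. On the real trigonometric polynomials with spectrum in $\pm\{1,\dots,m\}$, use the norm

$$\|g\|^2=\|g\|_q^2+\|g\|_2^2/R .$$

The space $L^q$ satisfies (A.1) with $\lambda^{-2}=q-1$ [2], and $L^2$ satisfies it with $\lambda=1$. So our norm satisfies it with $\lambda^2=L$. The functionals $\operatorname{Re}\hat g(n)$ and $\operatorname{Im}\hat g(n)$ have norm at most one.

Let $\delta_n$ be the indicator of $n\in\Lambda$, and put

$$Z=\sup_{\|g\|\le1}\Big|\sum_{n=1}^m(\delta_n-p)|\hat g(n)|^2\Big| .$$

On the unit ball, $\sum_{n=1}^m|\hat g(n)|^2=\|g\|_2^2/2\le R/2$. Hence $\sum_n\delta_n|\hat g(n)|^2\le Z+pR/2$ there. Symmetrize, and apply Theorem A.1 conditionally on $\Lambda$ to the real and imaginary parts separately. With Jensen's inequality this gives $\mathbf EZ\le D(\mathbf EZ+pR/2)^{1/2}$. Therefore

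$$\mathbf EZ\le D^2+D\sqrt{pR/2}\le7D^2/\eta\le\eta\,pR/4 .$$

By Markov's inequality, $Z\le pR/4$ with probability at least $1-\eta$. Assume that this holds.

Let $g$ be real with spectrum in $\pm M$ and $\|g\|=1$. Then $p\|g\|_2^2/2\le Z$, so $\|g\|_2^2\le R/2$ and $\|g\|_q^2\ge1/2$. Thus $\|g\|_2^2\le R\|g\|_q^2$. Hölder's inequality gives $\|g\|_q\le\|g\|_1^{1-t}\|g\|_2^t$ with $t=2/(L+1)\le1/2$. Hence

$$\|g\|_2^2/\|g\|_1^2\le R^{1/(1-t)}\le R^{1+4/L}\le C_2R,$$

because $\log R$ is at most an absolute multiple of $L$.

Finally, the real and imaginary parts of a complex polynomial with spectrum in $\pm M$ also have spectrum in $\pm M$. So $B(M)\le2C_2R\le CK\log^5K$. □
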